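\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\fs}{f^\star}
\newcommand{\hf}{\hat{f}}
\newcommand{\ctn}{\mathsf{Catoni}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{One Inequality Suffices for Catoni Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Jin, Agarwal and Zhang (2025) showed that their algorithm Catoni-OFUL has variance-dependent regret under heavy-tailed rewards and general function approximation. We give a short, self-contained proof of this theorem for the same algorithm. The original proof establishes uniform concentration of Catoni's mean, which is defined implicitly as the zero of a score function. We bound only the score, from one side and at one point. Both estimates needed by the algorithm follow from this inequality, because the influence function is odd, increasing and $1$-Lipschitz. The resulting bound does not depend on the reward range, even logarithmically. As a by-product, we obtain an algorithm for unknown variances that needs no peeling.
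\end{abstract}

\section{Introduction}

Optimistic algorithms for realizable contextual bandits are usually analyzed in two steps. One shows that the true reward function stays in a confidence set, and then sums the widths of this set using the eluder dimension \citep{russo}. For least squares the first step is routine, but it introduces a polynomial dependence on the reward range $R$. With heavy-tailed rewards, $R$ can be far larger than the standard deviation.

For linear models, Huber regression removes this dependence \citep{huang,li}. \citet{ye} obtained such a guarantee for a general class $\cF$. Their main theorem (Theorem~2, stated formally as their Theorem~4) says that when the variances $\sigma_t^2$ are known, Catoni-OFUL has regret
\begin{equation}\label{eq:target}
\widetilde O\bigg(L_f\sqrt{d\log N\sum_{t\le T}\sigma_t^2}+L_f\,d\log N\bigg)
\end{equation}
with probability $1-2\delta$. Here $d$ is the eluder dimension, $N$ is a covering number, and $L_f$ bounds the functions in $\cF$.

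Most of their proof concerns the Catoni mean. They start from a concentration theorem \citep[Lemma~13]{wei} and a perturbation theorem \citep[Lemma~A.13]{wagenmaker} for this estimator. They apply the perturbation theorem once to obtain uniformity in the scale parameter, and again to obtain uniformity over pairs of functions. Their Appendix~D treats a second algorithm on finite classes and rests on the same two theorems. We know of no other proof of \eqref{eq:target} for heavy-tailed rewards and general classes. Table~\ref{tab} compares their argument with ours.

\begin{table}[ht]
\centering\small
\caption{Two proofs of the regret bound for Catoni-OFUL.}\label{tab}
\vspace{4pt}
\begin{tabular}{lll}
\toprule
& \textbf{\citet{ye}} & \textbf{This paper}\\
\midrule
Quantity controlled & Catoni mean, from both sides & Score at one point, from one side\\
Functions compared & All pairs & $\fs$ against one competitor\\
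Passage to a cover & Perturbation of the root, twice & Monotonicity, once\\
Imported results & Concentration and perturbation of the root & Ville's inequality\\
Dependence on $R$ & Logarithmic & None\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

We prove \eqref{eq:target} with explicit constants, assuming only second moments of the noise (Theorem~\ref{thm:main}). The min--max estimator in Catoni-OFUL needs two facts: the true function $\fs$ does not lose much to any competitor, and every distant competitor loses to $\fs$. Our observation is that these are the same fact. We show that the score is negative at one explicit point, by a margin proportional to the squared distance $V$ between the two functions. The data can therefore be raised by a total of $V$, distributed in any way, without making the score positive. Distributing it evenly gives the first fact. Distributing it according to the per-round squared errors gives the second.

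We take the min--max over the current confidence set, as the proof of \citet{ye} does. Their main text prints the whole class instead, and Appendix~\ref{app} shows that the theorem fails under that reading.

The probabilistic tools are known. The influence function and the sign test for the score are due to \citet{catoni}, and the associated supermartingale appears in \citet{wang}. We pass to a cover by bracketing, as in empirical process theory \citep{vdv}. The min--max comparison and the final summation follow \citet{ye}, who credit the summation to \citet{zhou}.

Section~\ref{sec:unknown} is a separate application to unknown variances, with a different algorithm. The proof of the main theorem does not use it.

\section{Preliminary}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$. The symbol $\widetilde O$ hides logarithms of $T$, $1/\delta$, $L_f$ and, where it occurs, $R$.

In round $t\in[T]$, the learner receives a decision set $\cX_t\subseteq\cX$, chooses $x_t\in\cX_t$, and observes $y_t=\fs(x_t)+\eta_t$. It knows a class $\cF\ni\fs$ of functions from $\cX$ to $[-L_f,L_f]$, where $L_f\ge1$. Let $\cH_t$ be the history just before $y_t$ is revealed, including $x_t$ and $\sigma_t$, and let $\E_t=\E[\,\cdot\mid\cH_t]$. A sequence is \emph{predictable} if its $t$-th term is $\cH_t$-measurable. We assume
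\[
\E_t\eta_t=0,\qquad \E_t\eta_t^2\le\sigma_t^2,
\]
and put $\Lambda_t=\sum_{i\le t}\sigma_i^2$. The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\max_{x\in\cX_t}\fs(x)-\fs(x_t)$.

\begin{definition}[Covering number]
$N=\mathcal N(\cF,\upsilon)$ is the least size of a set of functions that contains, for each $f\in\cF$, a function within $\upsilon$ of $f$ in the supremum norm.
\end{definition}

\begin{definition}[Eluder dimension, as in \citealp{ye}]\label{def:eluder}
Fix $\lambda>0$. Given actions $x_i$, weights $\bs_i>0$ and a class $\mathcal G\subseteq\cF$, let
\[
V_t(f,g)=\sum_{i\le t}\frac{(f(x_i)-g(x_i))^2}{\bs_i^2},
\qquad
D_t(\mathcal G)=\sup_{f,g\in\mathcal G}\frac{|f(x_t)-g(x_t)|}{\sqrt{V_{t-1}(f,g)+\lambda}}.
\]
Then $\dim_{\alpha,T}(\cF)$ is the supremum of $\sum_{t\le T}\min\{1,D_t(\cF)^2/\bs_t^2\}$ over all action sequences and all weights $\bs_t\ge\alpha$.
\end{definition}

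Throughout, $\delta\in(0,1)$, $\alpha=1/\sqrt T$ and $d=\dim_{\alpha,T}(\cF)$. In $\widetilde O$ statements we adopt the usual convention that $d$ and $\log N$ are at least $1$. The optimizers in the algorithms are assumed to exist and to be chosen measurably. If a confidence set becomes empty, its width is $0$ and the learner plays arbitrarily.

We quote only the inequality of \citet{ville}: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

\section{Bandits with Known Variance}

\subsection{Upper Bound for Known Variance}

\paragraph{Catoni Estimator}
Let $\Psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. This function is odd and unbounded, and
\begin{equation}\label{eq:psi}
0<\Psi'(x)\le1,\qquad e^{\Psi(x)}\le1+x+x^2/2.
\end{equation}
For $x<0$, the last inequality follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$.

Given data $Z_1,\dots,Z_t$ and $\theta>0$, the \emph{score} is the strictly decreasing function $z\mapsto\sum_{i\le t}\Psi(\theta(Z_i-z))$. Its zero is $\ctn_\theta(\{Z_i\}_{i\le t})$. Negating the data negates this zero, and adding a constant to the data adds that constant to it.

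The following bound is Catoni's supermartingale argument, applied to an upper bracket.

\begin{lemma}\label{lem:exp}
Let $T\ge16$, and let $\zeta_i$ be $\cH_{i+1}$-measurable with $\E_i\zeta_i=0$ and $v_i:=\E_i\zeta_i^2\le1$. Fix $M$ predictable reference sequences $(\tilde a_i,\tilde b_i)_{i\le T}$. With probability at least $1-\delta$,
\[
\sum_{i\le t}\Psi(a_i+b_i\zeta_i)\le\sum_{i\le t}\big(a_i+a_i^2+b_i^2v_i\big)+\log(M/\delta)+4
\]
holds simultaneously for all $t\le T$ and all real sequences $(a_i,b_i)_{i\le t}$ that are entrywise within $1/T$ of some reference sequence.
\end{lemma}

\begin{proof}
For each reference sequence, set $Y_i=\tilde a_i+\tilde b_i\zeta_i+(1+|\zeta_i|)/T$. By \eqref{eq:psi}, $\E_ie^{\Psi(Y_i)}\le\exp(\E_iY_i+\frac12\E_iY_i^2)$. Ville's inequality and a union bound give, with probability at least $1-\delta$, for all reference sequences and all $t$,
\[
\sum_{i\le t}\Psi(Y_i)\le\sum_{i\le t}\big(\E_iY_i+\tfrac12\E_iY_i^2\big)+\log(M/\delta).
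\]
For a nearby sequence we have $a_i+b_i\zeta_i\le Y_i$ and $\E_iY_i\le\tilde a_i+2/T\le a_i+3/T$. By the triangle inequality,
\[
(\E_iY_i^2)^{1/2}\le(\tilde a_i^2+\tilde b_i^2v_i)^{1/2}+2/T\le(a_i^2+b_i^2v_i)^{1/2}+4/T,
\]
so $\frac12\E_iY_i^2\le a_i^2+b_i^2v_i+16/T^2$. The claim follows because $\Psi$ is increasing and $3+16/T\le4$.
\end{proof}

\paragraph{Algorithm}
We recall Catoni-OFUL from \citet{ye}. Given parameters $\iota$ and $\beta$, let $\kappa=1+\sqrt{\beta^2+\lambda}/(2\iota)$ and
\begin{gather*}
Z_i(f,g)=\frac{(f(x_i)-g(x_i))(g(x_i)-y_i)}{\bs_i^2},
\qquad
\theta_t(f,g)=\frac{2\iota}{\sqrt{\kappa V_t(f,g)+1}},\\
L_t(f,g)=V_t(f,g)+2t\,\ctn_{\theta_t(f,g)}\big(\{Z_i(f,g)\}_{i\le t}\big).
\end{gather*}
Starting from $\cF_0=\cF$, round $t$ proceeds as follows.
\begin{enumerate}
\item Play $x_t\in\argmax_{x\in\cX_t}\sup_{f\in\cF_{t-1}}f(x)$ and observe $y_t$.
\item Set $\bs_t=\max\{\alpha,\sigma_t,\sqrt{4\iota L_fD_t}\}$, where $D_t=D_t(\cF_{t-1})$.
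\item Compute $\hf_t\in\argmin_{f\in\cF_{t-1}}\sup_{g\in\cF_{t-1}}L_t(f,g)$.
\item Set $\cF_t=\{f\in\cF_{t-1}:V_t(f,\hf_t)\le\beta^2\}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $\upsilon\le T^{-4}$, $\iota\ge\max\{2,\sqrt{\log(NT^5/\delta)}\}$ and $\beta\ge\max\{1000\iota,\sqrt\lambda\}$. With probability at least $1-\delta$, Catoni-OFUL satisfies
\[
R_T\le3\beta\sqrt{d\,(1+\Lambda_T)}+12\,L_f\,\beta\iota\,d.
\]
\end{theorem}

\citet{ye} take $\lambda=\Theta(1)$, $\upsilon=O(L_f^{-12}R^{-4}T^{-10})$, $\iota^2=\log(720R^2L_f^3N^2T^5/\delta)$ and $\beta=\Theta(\iota)$, where $R\ge1$. With suitable implied constants these choices meet our conditions, and the bound above implies \eqref{eq:target}. Theorem~\ref{thm:main} also allows unbounded noise and parameters free of $R$, and its first term has no factor $L_f$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first record what the weights guarantee. Any $f,g\in\cF_{i-1}$ satisfy $V_{i-1}(f,g)\le4\beta^2$, and hence
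\begin{equation}\label{eq:width}
|f(x_i)-g(x_i)|\le\min\big\{2L_f,\ D_i\sqrt{4\beta^2+\lambda}\big\}.
\end{equation}
Multiply the two bounds and use $\bs_i^2\ge4\iota L_fD_i$. Since the choice of $\beta$ gives $\kappa\le\beta/\iota$, we obtain
\begin{equation}\label{eq:step}
\frac{(f(x_i)-g(x_i))^2}{\bs_i^2}\le2(\kappa-1)\le\frac{2\beta}{\iota}.
\end{equation}
The confidence sets are nested, so for $f,g\in\cF_{t-1}$ this holds at every $i\le t$.

\paragraph{Part I: One inequality for the score}

\begin{lemma}\label{lem:score}
With probability at least $1-\delta$, the following holds for every $t\in[T]$ with $t\ge\beta\iota/2$ and $\fs\in\cF_{t-1}$, and every $f\in\cF_{t-1}$. Writing $V=V_t(f,\fs)$, $\theta=\theta_t(f,\fs)$ and $s=20\iota^2/t$,
\begin{equation}\label{eq:score}
\sum_{i\le t}\Psi\big(\theta Z_i(\fs,f)-s\big)\le-\theta V.
\end{equation}
\end{lemma}

\begin{proof}
Only the range $T\ge t\ge\beta\iota/2\ge500\iota^2$ matters, and there $s\le1/25$. Put $e_i=(f(x_i)-\fs(x_i))/\bs_i$ and $\zeta_i=\eta_i/\bs_i$. Then $V=\sum_{i\le t}e_i^2$ and
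\[
\theta Z_i(\fs,f)-s=a_i+b_i\zeta_i,\qquad\text{where}\quad a_i=-\theta e_i^2-s,\quad b_i=\theta e_i.
\]
Define $NT^5$ predictable reference sequences by the same formulas, letting $t$ range over $[T]$, $f$ over the cover, and $\theta$ over $\{jT^{-3}:j\in[T^4]\}$. The actual values satisfy $\theta\le2\iota\le\sqrt T$ and, by \eqref{eq:step}, $e_i^2\le2\beta/\iota\le T$. Rounding to the grid and the cover moves $\theta$ and each $e_i$ by at most $T^{-3}$. It therefore moves $a_i$ and $b_i$ by at most $(\sqrt T+T^{-3})^3-T^{3/2}\le1/T$, and Lemma~\ref{lem:exp} applies.

Its right-hand side has three parts. First, $\sum_{i\le t}a_i=-\theta V-20\iota^2$. Second, by \eqref{eq:step} and $\kappa\theta^2V\le4\iota^2$,
\[
\sum_{i\le t}(a_i^2+b_i^2v_i)\le\theta^2V\big(1+2\max_{i\le t}e_i^2\big)+2ts^2\le4\kappa\theta^2V+40\iota^2s\le18\iota^2.
\]
Third, $\log(NT^5/\delta)+4\le2\iota^2$. Adding the three gives \eqref{eq:score}.
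\end{proof}

\paragraph{Part II: Validity of the confidence set}

\begin{lemma}\label{lem:valid}
On the event of Lemma~\ref{lem:score}, $\fs\in\cF_t$ for all $t\le T$.
\end{lemma}

\begin{proof}
Suppose inductively that $\fs\in\cF_{t-1}$. We must show that $V_t(\hf_t,\fs)\le\beta^2$. If $t<\beta\iota/2$, this follows by summing \eqref{eq:step}.

Otherwise fix $f\in\cF_{t-1}$ and use the notation of Lemma~\ref{lem:score}. Let $p_1,\dots,p_t\ge0$ be \emph{any} numbers with sum $V$. Since $\Psi$ is $1$-Lipschitz, \eqref{eq:score} gives
\[
\sum_{i\le t}\Psi\big(\theta(Z_i(\fs,f)+p_i)-s\big)\le-\theta V+\theta\sum_{i\le t}p_i=0.
\]
Thus the Catoni mean of the raised data is at most $s/\theta$. By the AM--GM inequality and $\kappa\iota^2\le\beta\iota\le\beta^2/1000$,
\begin{equation}\label{eq:root}
2t\,\ctn_\theta\big(\{Z_i(\fs,f)+p_i\}_{i\le t}\big)\le20\iota\sqrt{\kappa V+1}\le\frac{V+1}{2}+200\kappa\iota^2\le\frac V2+\frac{\beta^2}{4}.
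\end{equation}
For $p_i=V/t$, the left side of \eqref{eq:root} equals $V+L_t(\fs,f)$. For $p_i=e_i^2$, it equals $V-L_t(f,\fs)$, because $Z_i(\fs,f)+e_i^2=-Z_i(f,\fs)$ and $\theta_t$ is symmetric. So every $f\in\cF_{t-1}$ satisfies
\[
L_t(\fs,f)\le\frac{\beta^2}{4},\qquad L_t(f,\fs)\ge\frac{V_t(f,\fs)}{2}-\frac{\beta^2}{4}.
\]
The definition of $\hf_t$ now completes the induction:
\[
\frac{V_t(\hf_t,\fs)}{2}-\frac{\beta^2}{4}\le\sup_{g\in\cF_{t-1}}L_t(\hf_t,g)\le\sup_{g\in\cF_{t-1}}L_t(\fs,g)\le\frac{\beta^2}{4}.\qedhere
\]
\end{proof}

\paragraph{Part III: Bounding the regret}
On the same event, optimism and Lemma~\ref{lem:valid} give $r_t\le\sup_{f\in\cF_{t-1}}f(x_t)-\fs(x_t)$. Hence $r_t\le\min\{2L_f,3\beta D_t\}$ by \eqref{eq:width}. Let $q_t=\min\{1,D_t/\bs_t\}$, so that $\sum_tq_t^2\le d$ by Definition~\ref{def:eluder}.

If $q_t=1$, then $r_t\le2L_fq_t^2$. If $q_t<1$, then $D_t=q_t\bs_t$, and Step~2 shows that $\bs_t$ equals either $\max\{\alpha,\sigma_t\}$ or $4\iota L_fq_t$. In every case,
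\[
r_t\le3\beta q_t\max\{\alpha,\sigma_t\}+12L_f\beta\iota\,q_t^2.
\]
Sum over $t$ and apply the Cauchy--Schwarz inequality, using $\sum_t\max\{\alpha,\sigma_t\}^2\le1+\Lambda_T$. This proves Theorem~\ref{thm:main}.\qed

\section{Bandits with Unknown Variance}\label{sec:unknown}

For unknown variances, \citet{ye} combine a Catoni variance estimator with the peeling scheme of \citet{zhao}. Lemma~\ref{lem:exp} yields an alternative with a single confidence set, under the same moment condition.

\begin{assumption}\label{ass}
For known constants $\sigma_\eta,c_\eta>0$, we have $\E_t\eta_t^2=\sigma_t^2\le\sigma_\eta^2$ and $\mathrm{Var}[\eta_t^2\mid\cH_t]\le c_\eta\sigma_t^2$.
\end{assumption}

With $K^2=c_\eta+\sigma_\eta^2$, this implies $\E_t\eta_t^4\le K^2\sigma_t^2$.

\subsection{Algorithm}

Let $\ell=\log(NT/\delta)+4$, $m=K^2\log(1/\delta)$ and $G=\{1/(50L_fj):j\in[T]\}$. Start from $\cF_0=\cF$ and choose $x_t$ optimistically as before. Weight each sample by the width of the confidence set:
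\[
\bs_t^2=w_t:=\max\Big\{\frac1T,\ \sup_{f,g\in\cF_{t-1}}|f(x_t)-g(x_t)|\Big\}.
\]
Define a pairwise statistic and a variance proxy by
\[
S_t^\theta(f,g)=\sum_{i\le t}\Psi\Big(\theta\,\frac{(f(x_i)-y_i)^2-(g(x_i)-y_i)^2}{2w_i}\Big),
\qquad
Q_t(f)=m+\sum_{i\le t}\min\{(f(x_i)-y_i)^2,K^2\},
\]
and update
\[
\cF_t=\big\{f\in\cF_{t-1}:\ S_t^\theta(f,g)\le3\theta^2Q_t(f)+\ell\ \text{ for all }g\in\cF_{t-1},\ \theta\in G\big\}.
\]
Sums of truncated loss differences come from \citet{audibert}. Elimination by pairwise comparison is in the spirit of the tournaments of \citet{lugosi}. The weights are a variant of the uncertainty weights of \citet{he}.

\subsection{Analysis}

\begin{theorem}\label{thm:unknown}
Let Assumption~\ref{ass} hold, $T\ge16$ and $\upsilon\le T^{-2}/\max\{1,\sigma_\eta\}$. With probability at least $1-3\delta$,
\[
R_T\le1+(4B+\lambda)\,d,\qquad\text{where}\quad B=41\sqrt{\ell(\Lambda_T+m)}+400L_f\ell.
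\]
\end{theorem}

\begin{remark}
For $\lambda=1$ the bound is $\widetilde O\big(d\sqrt{(\Lambda_T+K^2)\log N}+L_fd\log N\big)$. For constant $K$ and $L_f$, this has the form known for bounded rewards \citep{jia,pacchiano}. It does not reprove Theorem~3 of \citet{ye} as stated. The algorithm differs, and their statement has an additive term proportional to $(\log N)^{3/4}$ where ours has $\log N$, although a term of our order appears as $I_1$ in their proof. Their dimension is $\dim_{1,T}$; rescaling the weights shows that our $d$ equals $\dim_{1,T}$ with regularizer $\lambda/T$.
\end{remark}

\paragraph{Part I: Accuracy of the variance proxy}
Let $\xi_i=\min\{\eta_i^2/K^2,1\}$. From $u-u^2/4\le\min\{u,1\}\le u$ we get $\frac34\sigma_i^2\le K^2\E_i\xi_i\le\sigma_i^2$. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp\sum_{i\le t}(\xi_i-2\sigma_i^2/K^2)$ and $\exp\sum_{i\le t}(\sigma_i^2/(3K^2)-\xi_i)$ are supermartingales. By Ville's inequality, with probability at least $1-2\delta$,
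\begin{equation}\label{eq:proxy}
\Lambda_t/3\le Q_t(\fs)\le2(\Lambda_t+m)\qquad\text{for all }t.
\end{equation}

\paragraph{Part II: Sharpness of the confidence set}
Suppose that $\fs,f\in\cF_{t-1}$ and $\theta\in G$. Put $\Delta_i=f(x_i)-\fs(x_i)$ and $V=V_t(f,\fs)=\sum_{i\le t}\Delta_i^2/w_i$, and note that $|\Delta_i|\le w_i\le2L_f$. Apply Lemma~\ref{lem:exp} with
\[
\zeta_i=\eta_i/\sigma_\eta,\qquad a_i=-\theta\Delta_i^2/(2w_i),\qquad b_i=\theta\sigma_\eta\Delta_i/w_i.
\]
The $NT$ reference sequences are indexed by the cover and by $G$. Rounding $f$ to the cover moves $a_i$ by at most $\upsilon T\le1/T$ and $b_i$ by at most $\sigma_\eta\upsilon T\le1/T$. So with probability at least $1-\delta$, for all such $t$, $f$ and $\theta$,
\begin{equation}\label{eq:pair}
-S_t^\theta(f,\fs)=S_t^\theta(\fs,f)\le-\theta V/2+\theta^2(L_fV/2+\Lambda_t)+\ell.
\end{equation}
By $\theta L_f\le1$ and \eqref{eq:proxy}, the right side is at most $3\theta^2Q_t(\fs)+\ell$. By induction, $\fs$ is never eliminated.

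Now let $f\in\cF_t$. We have $Q_t(f)\le2Q_t(\fs)+2\sum_{i\le t}\Delta_i^2\le4(\Lambda_t+m+L_fV)$. Since $f$ passed its test against $\fs$, \eqref{eq:pair} gives
\[
\theta V/2\le2\ell+13\theta^2(\Lambda_T+m)+\tfrac{25}{2}\theta^2L_fV.
\]
The last term is at most $\theta V/4$. Substituting $\theta=1/(50L_fj)$ yields
\[
V\le400L_f\ell j+\frac{26(\Lambda_T+m)}{25L_fj}\qquad\text{for all }j\in[T].
\]
This also holds for $j>T$, because $V\le2L_fT$. The choice $j=\lceil\sqrt{(\Lambda_T+m)/\ell}\,/(20L_f)\rceil$ gives $V\le B$.

\paragraph{Part III: Bounding the regret}
Optimism gives $r_t\le w_t$. By Part~II, $V_{t-1}(f,g)\le4B$ for all $f,g\in\cF_{t-1}$. If $w_t>1/T$, it follows that $w_t^2\le(4B+\lambda)D_t(\cF)^2$. Dividing by $w_t=\bs_t^2$ and using $w_t\le2L_f\le4B$, we find that in every round
\[
r_t\le1/T+(4B+\lambda)\min\{1,D_t(\cF)^2/\bs_t^2\}.
\]
Since $\bs_t\ge\alpha$, summing over $t$ proves Theorem~\ref{thm:unknown}.\qed

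\section{Conclusion}

The regret bound for Catoni-OFUL follows from the one-sided inequality \eqref{eq:score} and deterministic arguments. Working with the score makes the concentration and perturbation theorems for the Catoni mean unnecessary, and removes the reward range from the bound. We have not addressed the computational cost of either algorithm. Our bound for unknown variances also retains the extra factor $\sqrt d$ present in earlier work.

\appendix
\section{The Domain of the Min--Max Problem}\label{app}

Equation~(3) of \citet{ye} writes the min--max over $\cF$. Their proof in Appendix~B.2 uses $\cF_{t-1}$, as does our Step~3. We show that the theorem fails if Step~3 ranges over all of $\cF$ while the other steps are unchanged.

Take noiseless rewards, $\sigma_t=0$, $\lambda=1$, $\iota,\beta=\Theta(\sqrt{\log T})$, and $T$ large and even. Let $\cF=\{f_0,f_1,f_2\}$, where $f_k(x)=k$ and $f_k(x')=1/2$, and let $\fs=f_0$ and $L_f=2$. Offer $\{x\}$ in the first half of the rounds and $\{x,x'\}$ in the second. In the first half, $V_t(f_j,f_k)=(j-k)^2W_t$ with $W_t=\sum_{i\le t}\bs_i^{-2}$.

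Suppose that $f_0$ survives the first half. While $|\cF_{t-1}|\ge2$, we have $W_{t-1}\le4\beta^2$ and $(4\beta^2+1)^{-1/2}\le D_t\le2$, so $\bs_t^2$ lies between $\Omega(1)$ and $O(\iota)$. There is therefore a first round $t=O(\log^{3/2}T)$ with $\cF_{t-1}=\{f_0\}$. A function has been removed by then, which forces $4W_{t-1}>\beta^2$ and hence $t=\Omega(\log T)$.

In this round $D_t=0$, so $\bs_t^{-2}=T$ and $W_t=T+o(T)$. For a pair $(f_j,f_k)$ with $j\ne k$, we have $\theta=\Theta(\iota/\sqrt T)$, $Z_t=O(T)$, and $Z_i=O(1)$ for $i<t$. The Catoni mean $z$ lies between the extreme data points, so
\[
\Big|\sum_{i<t}\Psi(\theta(Z_i-z))\Big|=|\Psi(\theta(Z_t-z))|=O(\log T).
\]
The sum has $\Omega(\log T)$ terms, each of the form $\Psi(o(1)-\theta z)$. Thus $\theta|z|=O(1)$ and $tz=o(T)$. It follows that $L_t(f_j,f_k)=(j-k)^2T+o(T)$, and the min--max over $\cF$ selects $f_1$. Since $V_t(f_0,f_1)\ge T>\beta^2$, the function $f_0$ is removed, a contradiction.

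So $f_0$ is lost in the first half. Either the confidence set becomes empty and the optimistic action is undefined, or the learner plays $x$ throughout the second half and has regret $T/4$.

\end{document}
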